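# Sequential Inference for Matching Estimators: Sharp Size Bounds and a Wild Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otsu and Rai (2017) showed that a wild bootstrap is valid, at a given sample size, for the bias corrected matching estimator with a fixed number $M$ of matches. This article asks what happens when data accumulate and the matches are recomputed. We assume i.i.d. sampling, the regularity conditions of Abadie and Imbens (2006), and almost sure rates for the regression used in the bias correction. The sequence of $t$ statistics then has a Gaussian limit that is not a standardized Brownian motion, and conventional one-sided group sequential tests over-reject. At nominal level $\alpha<1/2$, the asymptotic size is at most $1-(1-\alpha)^{3-2\rho}$, where $\rho$ is the efficiency of matching, however many looks are taken. This bound is sharp for a scalar covariate. Over all dimensions and distributions, the exact worst exponent is $(2M+3)/(2M+1)$ for the average treatment effect and $3$ for the effect on the treated. A wild bootstrap in which each unit keeps one multiplier throughout gives asymptotically exact repeated confidence intervals. It also covers unlimited monitoring with boundaries that grow at least like $\sqrt{\log t}$.

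## 1. Introduction

The large sample theory of nearest neighbor matching concerns an estimator that is computed once. For a fixed number of matches, Abadie and Imbens (2006, 2011) established asymptotic normality after bias correction, and Abadie and Imbens (2008) showed that the naive bootstrap fails. Otsu and Rai (2017) obtained a valid bootstrap by writing the estimator as a weighted sum of residuals and perturbing each term by a random multiplier. The weight of a unit depends on how often it serves as a match, and their method works because these counts are held fixed.

In many studies the counts do not stay fixed. Drug safety surveillance, for example, analyzes a growing observational database repeatedly (Cook et al., 2012). If the matches are recomputed at each look, new units displace old ones, and the weights on outcomes already observed change. The boundaries of Pocock (1977), O'Brien and Fleming (1979), Lan and DeMets (1983) and Robbins (1970) are calibrated for sums with independent increments. How wrong can they be for matching, and can the wild bootstrap replace them?

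We give three results, under the assumptions of Section 2.

1. We derive the limit of the whole sequence of $t$ statistics. It has a Brownian component, whose variance is the efficiency bound, and a second component whose correlation decays faster.
2. We show that one-sided group sequential tests over-reject, and that the asymptotic size is at most $1-(1-\alpha)^{3-2\rho}$ for any number and timing of looks. The proof uses an inequality on how much a boundary crossing probability can grow when an Ornstein–Uhlenbeck process is run faster. The size bound is sharp for a scalar covariate, and it yields the exact worst case over all dimensions and distributions.
3. We show that the wild bootstrap reproduces the limit process if each multiplier stays with its unit while the matches change. Because the limit is invariant under rescaling of time, the first batch of data suffices to calibrate monitoring over an unlimited future.

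The closest results on matching concern a single sample size. Chen and Han (2024) calculated the limiting variance in every dimension; it is the constant $V$ below. Lin, Ding and Han (2023) and Lin and Han (2024) treated a diverging number of matches. Shi et al. (2024) gave rates for the Gaussian and multiplier bootstrap approximations. The martingale in Abadie and Imbens (2012) is constructed separately for each sample size and does not describe the joint law across looks.

In sequential analysis, Scharfstein, Tsiatis and Robins (1997) showed that efficient estimators have independent increments. Waudby-Smith et al. (2024) built asymptotic confidence sequences for doubly robust estimators from an i.i.d. linear representation. Matching with fixed $M$ is inefficient and its weights are random, so neither result applies. Slud and Wei (1982) constructed boundaries recursively for statistics with dependent increments, and we use their recursion in Theorem 3 (i). We know of no earlier limit theorem or size bound for repeatedly recomputed matching estimators with fixed $M$.

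Section 2 gives the setup. Section 3 derives the limit process and the size bounds, Section 4 presents the bootstrap, and Section 5 concludes. Appendix A contains the proofs.

## 2. Setup

Units $i=1,2,\ldots$ arrive in sequence. For each we observe a treatment $W_i\in\{0,1\}$, covariates $X_i\in\mathbb R^k$, and the outcome $Y_i=Y_i(W_i)$. The parameters are
$$\tau=E[Y(1)-Y(0)],\qquad \tau^t=E[Y(1)-Y(0)\mid W=1].$$
Let $\mu(w,x)$ and $\sigma^2(w,x)$ be the mean and variance of $Y$ given $(W,X)=(w,x)$.

Fix $M\ge1$. At sample size $n$, each unit $i\le n$ is matched, with replacement, to its $M$ nearest neighbors in Euclidean distance among those of the first $n$ units with the opposite treatment. If fewer than $M$ are available, all are used. Let $K_n(i)$ be the number of times unit $i$ is used as a match. Let $\hat\mu_n$ be an estimator of $\mu$ based on the first $n$ units, and put
$$a_{n,i}=(2W_i-1)\{1+K_n(i)/M\},\qquad \hat e_{n,i}=Y_i-\hat\mu_n(W_i,X_i).$$
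Once both groups have $M$ members, the bias corrected estimator of Abadie and Imbens (2011) is
$$\tilde\tau_n=\frac1n\sum_{i\le n}\{\hat\mu_n(1,X_i)-\hat\mu_n(0,X_i)+a_{n,i}\hat e_{n,i}\}.$$
The terms perturbed by the wild bootstrap, the bootstrap variance, and the $t$ statistic are
$$\hat\eta_{n,i}=a_{n,i}\hat e_{n,i}+\{\hat\mu_n(1,X_i)-\hat\mu_n(0,X_i)-\tilde\tau_n\},$$
$$\hat V_n=\frac1n\sum_{i\le n}\hat\eta_{n,i}^2,\qquad T_n=\frac{n(\tilde\tau_n-\tau)}{(n\hat V_n)^{1/2}}.$$

For the treated population, let $n_1=\sum_{i\le n}W_i$ and use instead
$$a_{n,i}=W_i-(1-W_i)\frac{K_n(i)}M,\qquad \tilde\tau_n^t=\frac1{n_1}\sum_{i\le n}\big[W_i\{\hat\mu_n(1,X_i)-\hat\mu_n(0,X_i)\}+a_{n,i}\hat e_{n,i}\big],$$
$$\hat\eta_{n,i}=a_{n,i}\hat e_{n,i}+W_i\{\hat\mu_n(1,X_i)-\hat\mu_n(0,X_i)-\tilde\tau^t_n\},\qquad T_n=\frac{n_1(\tilde\tau^t_n-\tau^t)}{(n\hat V_n)^{1/2}}.$$
Theorems 1–3 apply to both parameters.

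**Assumption M.**

(i) The observations are i.i.d.

(ii) $X$ has compact convex support $\mathbb X\subset\mathbb R^k$ and a density bounded above and away from zero on $\mathbb X$.

(iii) $W$ is independent of $(Y(0),Y(1))$ given $X$, and $\Pr\{W=1\mid X\}$ is bounded away from zero and one.

(iv) $\mu(w,\cdot)$ and $\sigma^2(w,\cdot)$ are Lipschitz, $\sigma^2$ is bounded away from zero, and $E[Y^4\mid W,X]$ is bounded.

**Assumption R.** For some $\delta>0$ and $w=0,1$, almost surely, the function $\hat\mu_n(w,\cdot)-\mu(w,\cdot)$ on $\mathbb X$ has supremum norm $O(n^{-\delta})$ and Lipschitz constant $O(n^{-1/2+1/k-\delta})$.

Assumption M is the one used by Abadie and Imbens (2006) and Otsu and Rai (2017) for $\tau$. Assumption R is an almost sure counterpart of the usual condition for the bias correction. For example, least squares in a correctly specified linear model satisfies it by the law of the iterated logarithm. So does a nonparametric estimator that attains, almost surely, the standard uniform rates for $\mu$ and its gradient, provided $\mu$ is smooth enough.

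## 3. Limit Process and Size of Sequential Tests

Define the odds of the opposite treatment,
$$\omega(w,x)=\frac{\Pr\{W=1-w\mid X=x\}}{\Pr\{W=w\mid X=x\}}.$$
Inside expectations, $\omega$ and $\sigma^2$ are evaluated at $(W,X)$.

Let $\Pi_1$ be a unit rate Poisson process on $\mathbb R^k$ whose points carry independent uniform marks on $[0,1]$. The marks play the role of arrival times. Let $\Pi_u$ consist of the points with mark at most $u$. The catchment area of the origin at time $u$ is
$$A_u=\big\{y\in\mathbb R^k:\ \#\{z\in\Pi_u:|z-y|<|y|\}<M\big\}.$$
Writing $|A_u|$ for its volume, set
$$\nu=\operatorname{Var}(|A_1|)/M^2,\qquad \psi(u)=\operatorname{Corr}(|A_u|,|A_1|).$$
Both depend only on $M$ and $k$.

For $\tau$, let $\xi=\mu(1,X)-\mu(0,X)-\tau$ and
$$V_0=E[(1+\omega)^2\sigma^2]+E[\xi^2],\qquad V_1=\frac{E[\omega\sigma^2]}M,\qquad V_2=\nu E[\omega^2\sigma^2].\tag{1}$$
For $\tau^t$, let $\xi=W\{\mu(1,X)-\mu(0,X)-\tau^t\}$ and
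$$V_0=E[\{W+(1-W)\omega^2\}\sigma^2]+E[\xi^2],\quad V_1=\frac{E[(1-W)\omega\sigma^2]}M,\quad V_2=\nu E[(1-W)\omega^2\sigma^2].\tag{2}$$
Put $V=V_0+V_1+V_2$ and $\rho=V_0/V$. The constant $V_0$ is the efficiency bound of Hahn (1998), multiplied by $\Pr\{W=1\}^2$ in the case of $\tau^t$. Thus $\rho\in(0,1)$ is the asymptotic efficiency of matching.

Monitoring starts at sample size $N$, and time $t\ge1$ corresponds to sample size $\lfloor Nt\rfloor$. Let $\ell(t)=\sqrt{1+\log t}$.

**Theorem 1.** *Under Assumptions M and R, as $N\to\infty$, the process $T_{\lfloor Nt\rfloor}/\ell(t)$ converges weakly, in the supremum norm on $[1,\infty)$, to $U(t)/\ell(t)$. Here $U$ is a continuous centered Gaussian process, $U(t)/\ell(t)\to0$ almost surely as $t\to\infty$, and*
$$\operatorname{Cov}(U(s),U(t))=\sqrt u\ \frac{V_0+V_1u+V_2\psi(u)}{V},\qquad u=\frac st\le1.\tag{3}$$
*Moreover $u\le\psi(u)\le\sqrt u$ and $0<\nu\le1/(2M)$. If $k=1$, then $\psi(u)=u$ and $\nu=1/(2M)$.*

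For a scalar covariate, the limit can be written with independent standard Brownian motions $B$ and $B'$ as
$$U(t)=\sqrt\rho\,\frac{B(t)}{t^{1/2}}+\sqrt{1-\rho}\,\frac{B'(t^3)}{t^{3/2}}.$$
On the logarithmic time scale, the inefficient part of the estimator moves three times as fast as the efficient part. The extra factor $u$ on $V_1$ in (3) is the probability that a match formed at time $s$ is still in use at time $t$.

We now turn to tests. A *plan* is a nonempty closed set of looks $\mathcal T\subset[1,\infty)$ together with a continuous boundary $b:\mathcal T\to(0,\infty)$ such that $\inf_{\mathcal T}b/\ell>0$. The last condition is automatic when $\mathcal T$ is bounded. It also holds for the normal mixture boundaries of Robbins (1970) on $[1,\infty)$. The *nominal level* of the plan and its *asymptotic size* are
$$\alpha=\Pr\{B(t)/\sqrt t>b(t)\text{ for some }t\in\mathcal T\},$$
$$\tilde\alpha=\lim_{N\to\infty}\Pr\{T_{\lfloor Nt\rfloor}>b(t)\text{ for some }t\in\mathcal T\}.$$
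A *Pocock plan* has finitely many looks and a constant boundary.

**Theorem 2.** *Suppose Assumptions M and R hold, and let $\lambda=3-2\rho$.*

*(i) For every plan, $\tilde\alpha$ exists and*
$$\alpha\le\tilde\alpha\le1-(1-\alpha)^{\lambda}.$$
*The first inequality is strict if the number of looks is finite and at least two.*

*(ii) Let $0<\alpha<1/2$. The supremum of $\tilde\alpha$ over Pocock plans of nominal level $\alpha$ is at least $1-(1-\alpha)^{\lambda-V_2/V}$. If $k=1$, it equals $1-(1-\alpha)^\lambda$.*

**Corollary 1.** *Fix $M$ and $0<\alpha<1/2$. The supremum of $\tilde\alpha$ over all plans of nominal level $\alpha$, all $k$, and all distributions and estimators satisfying Assumptions M and R is*
$$1-(1-\alpha)^{(2M+3)/(2M+1)}\quad\text{for }\tau,\qquad\qquad 1-(1-\alpha)^3\quad\text{for }\tau^t.$$
*For $\tau^t$, the supremum is the same for each fixed $k$.*

Since $1-(1-\alpha)^\lambda\le\lambda\alpha$, existing software gives an asymptotically valid test if the target level is first divided by $(2M+3)/(2M+1)$ for $\tau$, or by $3$ for $\tau^t$. A two-sided test can be corrected in each tail.

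As an example, take $\tau^t$ with one match, a constant effect, a constant variance, and a constant propensity score $p$. As $p\to0$, which corresponds to a large pool of controls, $\rho\to1/2$ and $V_2/V\to0$. The worst size then tends to $2\alpha-\alpha^2$ in every dimension. The worst cases above are approached by frequent looks over a long horizon. With few looks the correction can be conservative, and the next section removes this slack.

## 4. Wild Bootstrap

Let $\epsilon_1^*,\epsilon_2^*,\ldots$ be i.i.d. sub-Gaussian multipliers with mean zero and variance one, independent of the data. The two-point distribution of Mammen (1993) is one choice. Define
$$T_n^*=(n\hat V_n)^{-1/2}\sum_{i\le n}\hat\eta_{n,i}\,\epsilon_i^*.$$
For each $n$ this is the standardized wild bootstrap statistic of Otsu and Rai (2017). The one new requirement is that unit $i$ keeps the same multiplier for all $n$, while $\hat\eta_{n,i}$ is recomputed from the current matches. Write $\Pr^*$ for probability given the data.

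We consider two calibrations at a level $\alpha\in(0,1)$.

*Error spending.* Fix looks $1\le t_1<\dots<t_J$ and cumulative levels $0<\alpha_1<\dots<\alpha_J=\alpha$. Put $n_j=\lfloor Nt_j\rfloor$. Let $\hat c_j$ be the smallest $x$ such that
$${\Pr}^*\{|T^*_{n_1}|\le\hat c_1,\ldots,|T^*_{n_{j-1}}|\le\hat c_{j-1},\ |T^*_{n_j}|\le x\}\ge1-\alpha_j.$$
This uses only the data available at look $j$.

*Calibration from the first batch.* Fix a plan $(\mathcal T,b)$, possibly with no final look. The covariance (3) depends only on ratios of sample sizes, so the plan can be rehearsed on a smaller scale within the first $N$ units. Choose integers $m=m_N\to\infty$ such that either $N/m\ge\sup\mathcal T$ or $N/m\to\infty$. Let $\hat q$ be the $(1-\alpha)$ quantile, under $\Pr^*$, of
$$\sup_{t\in\mathcal T,\ t\le N/m}|T^*_{\lfloor mt\rfloor}|/b(t).$$

**Theorem 3.** *Under Assumptions M and R, as $N\to\infty$,*

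*(i)* $\ \Pr\{|T_{n_j}|\le\hat c_j\text{ for all }j\le J\}\to1-\alpha$;

*(ii)* $\ \Pr\{|T_{\lfloor Nt\rfloor}|\le\hat q\,b(t)\text{ for all }t\in\mathcal T\}\to1-\alpha$.

By part (ii), the intervals $\tilde\tau_n\pm\hat q\,b(t)(\hat V_n/n)^{1/2}$, with $n=\lfloor Nt\rfloor$, cover $\tau$ at all looks simultaneously with probability tending to $1-\alpha$. They therefore remain asymptotically valid under any rule for stopping at one of the looks. Neither calibration requires an estimate of the propensity score, of $\sigma^2$, or of $\psi$.

## 5. Conclusion

Recomputing matches changes the correlation between looks, and the efficiency of matching bounds the resulting inflation of one-sided sequential tests. One can correct for it by dividing the nominal level by a known constant, or exactly by a wild bootstrap with persistent multipliers. For a given distribution with $k\ge2$, Theorem 2 only places the worst exponent between $\lambda-V_2/V$ and $\lambda$; its exact value remains open. We have not treated boundaries of iterated logarithm order or matching on an estimated propensity score, and we have not studied finite sample accuracy.

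## Appendix A. Mathematical Appendix

Sections A.1–A.3 treat $\tau$, and Section A.4 gives the changes for $\tau^t$. Constants $C$ and $c$ may change from line to line.

### A.1. Proof of Theorem 1

Let $\mathcal D=\{W_i,X_i\}_{i\ge1}$, $e_i=Y_i-\mu(W_i,X_i)$, and $\eta_{n,i}=a_{n,i}e_i+\xi_i$. Set $a_{n,i}=\eta_{n,i}=0$ for $i>n$. Define
$$S_n=\sum_i\eta_{n,i},\qquad Q_{m,n}=\sum_i\eta_{m,i}\eta_{n,i}.$$
The $\xi_i$ are bounded, centered and i.i.d. Given $\mathcal D$, the $e_i$ are independent and centered with bounded fourth moments.

We use two facts about the counts. First, by Abadie and Imbens (2006, Lemma 3),
$$\sup_nE[K_n(1)^q]<\infty\quad\text{for every }q>0.\tag{4}$$
Our convention for groups with fewer than $M$ members does not affect this, since that event has exponentially small probability. By the Markov inequality and the Borel–Cantelli lemma, (4) gives
$$\max_{i\le n}K_n(i)=O(n^\gamma)\quad\text{almost surely, for every }\gamma>0.\tag{5}$$
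Second, when unit $l$ is inserted, it selects at most $M$ matches. It also enters $K_l(l)$ lists of matches and displaces at most one unit from each. Hence
$$\sum_i|a_{l,i}-a_{l-1,i}|\le2+2K_l(l)/M.\tag{6}$$

*Step 1: a maximal inequality.* Let $0\le m<n$ and $d_i=a_{n,i}-a_{m,i}$. By (4), (6) and the Minkowski inequality,
$$E\Big(\sum_i|d_i|\Big)^3\le C(n-m)^3,\qquad E\sum_i|d_i|^5\le Cn.$$
The Hölder inequality gives $(\sum d_i^2)^2\le(\sum|d_i|)^{3/2}(\sum|d_i|^5)^{1/2}$. Conditioning on $\mathcal D$ and applying the Cauchy–Schwarz inequality, we obtain
$$E(S_n-S_m)^4\le CE\Big(\sum_id_i^2\Big)^2+C(n-m)^2\le C(n-m)^{3/2}n^{1/2}.\tag{7}$$
By Billingsley (1999, Theorem 10.2), if $E(S_j-S_i)^4\le L(j-i)^{3/2}$ for all $m\le i<j\le n$, then $\Pr\{\max_{m<j\le n}|S_j-S_m|\ge x\}\le CL(n-m)^{3/2}/x^4$. Therefore
$$\Pr\Big\{\max_{m<j\le n}|S_j-S_m|\ge x\Big\}\le C(n-m)^{3/2}n^{1/2}/x^4.\tag{8}$$

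*Step 2: the limit of $U_N(t)=S_{\lfloor Nt\rfloor}/(\lfloor Nt\rfloor V)^{1/2}$.* A linear combination of finitely many $U_N(t_j)$ has the form
$$N^{-1/2}\sum_ic_ie_i+N^{-1/2}\sum_ic_i'\xi_i,$$
where the $c_i$ are functions of $\mathcal D$ and the $c_i'$ are bounded constants. By Lemma 1 below, the variance of the first sum given $\mathcal D$ converges in probability to a constant. By (4), $N^{-2}\sum c_i^4\to_p0$. Lyapunov's theorem shows that the conditional characteristic function of the first sum converges in probability to a nonrandom Gaussian one. The second sum is a function of $\mathcal D$ and is asymptotically normal. The finite dimensional limits are therefore Gaussian, and Lemma 1 gives the covariance (3).

Divide $[1,\bar t]$ into intervals of length $h$. By (8), the probability that $N^{-1/2}S_{\lfloor Nt\rfloor}$ oscillates by more than $x$ on one of them has upper limit at most $C\bar t^{3/2}h^{1/2}/x^4$. This gives asymptotic equicontinuity on $[1,\bar t]$. Applying (8) with $m=0$ and $n=2^{j+1}N$ gives
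$$\Pr\Big\{\sup_{t\ge2^J}|U_N(t)|/\ell(t)>x\Big\}\le Cx^{-4}\sum_{j\ge J}(1+j)^{-2}.\tag{9}$$
Thus $U_N/\ell$, set to zero at infinity, is asymptotically equicontinuous on the compact space $[1,\infty]$. It converges weakly to $U/\ell$, which has continuous paths on that space.

*Step 3: the feasible statistic.* Put $\Delta_n=\hat\mu_n-\mu$, and let $\mathcal J_n(i)$ be the set of matches of unit $i$. Almost surely, for all large $n$,
$$n(\tilde\tau_n-\tau)-S_n=-\sum_{i\le n}\frac{2W_i-1}M\sum_{j\in\mathcal J_n(i)}\{\Delta_n(W_j,X_i)-\Delta_n(W_j,X_j)\}.\tag{10}$$
By convexity of $\mathbb X$, a ball of small radius $h$ centered in $\mathbb X$ meets $\mathbb X$ in volume at least $ch^k$. So the probability that a given unit has fewer than $M$ opposite units within distance $h$ is at most $\Pr\{\mathrm{Bin}(n-1,ch^k)<M\}$. For $h=(C\log n/n)^{1/k}$ with $C$ large, this is $O(n^{-3})$. Almost surely, therefore, the largest matching distance is $O((\log n/n)^{1/k})$. By Assumption R, (10) is $o(\sqrt n)$ almost surely.

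By (7) and the Borel–Cantelli lemma, $S_n=O(n^{4/5})$, and so $\tilde\tau_n-\tau=O(n^{-1/5})$ almost surely. Together with (5) and Assumption R, this gives, for some $\delta'>0$,
$$\max_{i\le n}|\hat\eta_{n,i}-\eta_{n,i}|=O(n^{-\delta'})\quad\text{almost surely}.\tag{11}$$
Lemma 1 now yields $\hat V_n\to V$ almost surely. Hence $\sup_{t\ge1}|T_{\lfloor Nt\rfloor}-U_N(t)|/\ell(t)\to_p0$. The statements about $\psi$ and $\nu$ are Lemma 2. ∎

**Lemma 1.** *If $m\le n$, $n\to\infty$ and $m/n\to u\in(0,1]$, then $Q_{m,n}/m$ and $E[Q_{m,n}\mid\mathcal D]/m$ both converge in probability to $V_0+V_1u+V_2\psi(u)$. Also $Q_{n,n}/n\to V$ almost surely.*

*Proof.* We have
$$E[Q_{m,n}\mid\mathcal D]=\sum_{i\le m}\{a_{m,i}a_{n,i}\sigma^2(W_i,X_i)+\xi_i^2\}.\tag{12}$$

*The mean.* Let $f_w(x)$ be the density of $X$ multiplied by $\Pr\{W=w\mid X=x\}$. Condition on $(W_1,X_1)=(w,x)$, where $x$ is an interior point of $\mathbb X$ and a Lebesgue point of $f_0$ and $f_1$. Map each other unit $l$ to $(nf_w(x))^{1/k}(X_l-x)$, and label it by its treatment and by whether $l\le m$.

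By Poisson approximation of the binomial and Lebesgue differentiation, the labeled points converge in total variation on bounded sets to four independent Poisson processes. The intensities are $u$ and $1-u$ in group $w$, and $\omega u$ and $\omega(1-u)$ in the other group.

In this limit, let $\kappa_u$ count the early opposite points in $A_u$, and let $\kappa_1$ count all opposite points in $A_1$. We have $A_1\subset A_u$. By scaling, $u|A_u|$ has the law of $|A_1|$, whose mean is $M$ by (14) below. Conditioning first on $\Pi_1$ and its marks, we find that, given $(w,x)$,
$$E[\kappa_u]=E[\kappa_1]=M\omega,\qquad\operatorname{Cov}(\kappa_u,\kappa_1)=M\omega u+M^2\omega^2\nu\psi(u).\tag{13}$$

Let a superscript $L$ restrict a count to units within rescaled distance $L$ of the origin. Such counts depend only on the points within distance $2L$. Hence $(W_1,X_1,K_m^L(1),K_n^L(1))$ converges in total variation to $(W_1,X_1,\kappa_u^L,\kappa_1^L)$.

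Unconditionally, $E[K_m(1)]\le M$ by exchangeability, while $E[\kappa_u]=ME[\omega]=M$. With (4), this gives
$$\limsup_nE[K_m(1)-K_m^L(1)]\le E[\kappa_u-\kappa_u^L]\to0\quad\text{as }L\to\infty.$$
The same holds for $K_n(1)$, so the truncation can be removed. By (4), (12) and (13),
$$E[Q_{m,n}]/m\to E\big[\{(1+\omega)^2+\omega u/M+\omega^2\nu\psi(u)\}\sigma^2\big]+E[\xi^2].$$
This is the stated limit.

*The variance.* By (4), $E[\operatorname{Var}(Q_{m,n}\mid\mathcal D)]\le Cn$. Now replace one unit by an independent copy, and let $\bar K$ be the largest count at sizes $m$ and $n$ in the two samples. A replacement is a deletion followed by an insertion, so by (6) it changes (12) by at most $C(1+\bar K)^2$. By (4), $E[\bar K^4]\le E[\bar K^{20}]^{1/5}\le Cn^{1/5}$. The Efron–Stein inequality gives
$$\operatorname{Var}(Q_{m,n})\le Cn^{6/5}.$$
Both convergences in probability follow.

*Almost sure convergence.* Along $n_j=\lfloor j^{3/2}\rfloor$, the variances of $Q_{n,n}/n$ are summable, so $Q_{n_j,n_j}/n_j\to V$ almost surely. Since $E[e_1^4]<\infty$, we have $\max_{i\le l}e_i^2=o(l^{1/2})$ almost surely. With (5) and (6), this gives $|Q_{l,l}-Q_{l-1,l-1}|=O(l^{3/5})$. The gaps $n_{j+1}-n_j$ are $O(n_j^{1/3})$, so the change within a gap is $o(n_j)$. ∎

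**Lemma 2.** *We have $0<\nu\le1/(2M)$ and $u\le\psi(u)\le\sqrt u$. If $k=1$, then $\nu=1/(2M)$ and $\psi(u)=u$.*

*Proof.* For a unit vector $\theta$, consider the balls with center $r\theta$ and radius $r$. They increase with $r$ and fill an open half-space. Let $v_1(\theta)<v_2(\theta)<\cdots$ be the volumes at which they capture successive points of $\Pi_1$. These form a unit rate Poisson process on $(0,\infty)$. Let $G_u(\theta)$ be the volume at which the $M$th point of $\Pi_u$ is captured. In polar coordinates,
$$|A_u|=\int G_u(\theta)\,d\theta,\qquad G_1(\theta)=v_M(\theta),\tag{14}$$
where $d\theta$ is the uniform probability measure on the sphere.

The variables $G_1(\theta)$ and $G_1(-\theta)$ are independent, with mean and variance $M$. By Jensen's inequality, $\operatorname{Var}(|A_1|)\le M/2$, with equality if $k=1$. The variance is positive because $|A_1|$ is unbounded.

*Lower bound.* Since $\psi(u)=u\operatorname{Cov}(|A_u|,|A_1|)/\operatorname{Var}(|A_1|)$, it suffices to show that $\operatorname{Cov}(G_u(\theta)-G_1(\theta),|A_1|)\ge0$ for each $\theta$. We have $G_u(\theta)=v_I(\theta)$, where the index $I\ge M$ is determined by the marks and is independent of the locations of the points. It is therefore enough to show
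$$\operatorname{Cov}(v_j(\theta)-v_M(\theta),|A_1|)\ge0\quad\text{for }j>M.\tag{15}$$

Condition on the first $M$ captured points. The remaining points form a Poisson process outside the ball of volume $v_M(\theta)$. Both variables in (15) are nonincreasing functions of that process. By the Harris–FKG inequality (Last and Penrose, 2018, Theorem 20.4), two such square integrable functions have nonnegative covariance. The conditional mean of $v_j(\theta)-v_M(\theta)$ is the constant $j-M$, so (15) follows. If $k=1$, then $|A_1|=\{v_M(1)+v_M(-1)\}/2$ is independent of $v_j(\theta)-v_M(\theta)$, and equality holds.

*Upper bound.* This is a Poisson version of the maximal correlation bound of Dembo, Kagan and Shepp (2001). For square integrable functions $F,G$ of a Poisson process, the Fock space identity (Last and Penrose, 2018, Theorem 18.6) states that
$$\operatorname{Cov}(F,G)=\sum_{j\ge1}\langle F_j,G_j\rangle/j!.$$
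Here $F_j$ is the expected $j$th order difference of $F$ under the addition of $j$ points, and the inner product is taken under the $j$-fold intensity measure.

Apply this on $\mathbb R^k\times[0,1]$ with $F=|A_u|$ and $G=|A_1|$. The kernel $F_j$ vanishes unless all $j$ marks are at most $u$, and $G_j$ does not depend on the marks. Hence $\langle F_j,G_j\rangle\le u^{j/2}\|F_j\|\|G_j\|$. Summing and applying the Cauchy–Schwarz inequality gives $\psi(u)\le\sqrt u$. ∎

### A.2. Proof of Theorem 2

*Existence of the limit.* By scaling, $\psi(s/t)$ is the correlation of the catchment volumes at times $s\le t$, so it is a covariance kernel. The terms in $V_1$ and $V_2$ in (3) are therefore covariance kernels, and $U$ has an independent component $\sqrt\rho B(t)/\sqrt t$. In particular, its finite dimensional laws are nondegenerate, and
$$U(t)=\zeta\sqrt{\rho/t}+U^\circ(t),$$
with $\zeta=B(1)$ independent of $U^\circ$.

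Since $U/\ell\to0$, any positive value of $\sup_{\mathcal T}U/b$ or $\sup_{\mathcal T}|U|/b$ is attained at some look. Each $U(t)$ is strictly increasing in $\zeta$. So, given $U^\circ$ and $x>0$, the first supremum equals $x$ for at most one value of $\zeta$, and the second for at most two. Thus
$$\text{neither }\sup_{\mathcal T}U/b\text{ nor }\sup_{\mathcal T}|U|/b\text{ has an atom in }(0,\infty).\tag{16}$$
Theorem 1 now gives $\tilde\alpha=\Pr\{U(t)>b(t)\text{ for some }t\in\mathcal T\}$.

*Part (i).* By continuity of the paths and of $b$, it suffices to consider finite $\mathcal T$. Let $O_\beta$ denote the stationary centered Gaussian process with covariance $e^{-\beta|h-h'|}$. Under the time change $t=e^{2h}$, the process $B(t)/\sqrt t$ is $O_1$, and the correlation of $O_\beta$ is $u^{\beta/2}$.

By Lemma 2, the weighted arithmetic–geometric mean inequality, and $V_1>0$, we have for $u=s/t<1$,
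$$u^{\lambda/2}=\sqrt u\,u^{1-\rho}\le\sqrt u\,\{\rho+(1-\rho)u\}\le\operatorname{Cov}(U(s),U(t))<\sqrt u.$$
Let $p(\beta)$ be the probability that $O_\beta$ stays below the boundary at all looks, so that $p(1)=1-\alpha$. A standardized Gaussian distribution function is nondecreasing in each correlation, and strictly increasing when the covariance is nonsingular (Plackett, 1954; Slepian, 1962). Hence
$$p(\lambda)\le1-\tilde\alpha\le p(1),$$
and the second inequality is strict for two or more looks. Lemma 3 below gives $p(\lambda)\ge p(1)^\lambda$.

*Part (ii).* We use Pickands' theorem in the following form (Leadbetter, Lindgren and Rootzén, 1983, Theorem 12.3.4). Suppose a standardized stationary Gaussian process has correlation $1-\beta|h|+o(|h|)$ at zero and $o(1/\log|h|)$ at infinity. Let $\phi$ be the standard normal density. If $H,x\to\infty$ with $Hx\phi(x)\to y>0$, then the probability that the process stays below $x$ on $[0,H]$ tends to $e^{-\beta y}$.

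By Lemma 2, the correlation of $U(e^{2h})$ at lag $h>0$ is at most
$$(V_0e^{-h}+V_1e^{-3h}+V_2e^{-2h})/V.$$
This is the correlation of a stationary process $\bar U$ with $\beta=\lambda-V_2/V$. If $k=1$, take instead $\bar U(h)=U(e^{2h})$, for which $\beta=\lambda$.

Fix $0<y<-\log(1-\alpha)$ and choose $x=x_H\to\infty$ with $Hx\phi(x)=y$. For large $H$, the process $O_1$ exceeds $x$ on $[0,H]$ with probability less than $\alpha$. So for any finite grid in $[0,H]$, the Pocock boundary of nominal level $\alpha$ is at most $x$. It is positive because $\alpha<1/2$.

By Slepian's inequality, the asymptotic size of this plan is at least the probability that $\bar U$ exceeds $x$ on the grid. Refine the grid and then let $H\to\infty$. The supremum of the sizes is at least $1-e^{-\beta y}$. Letting $y\uparrow-\log(1-\alpha)$ gives the lower bound, and part (i) gives equality for $k=1$. ∎

**Lemma 3.** *Fix $h_1<\dots<h_J$ and real $b_1,\ldots,b_J$, and let $p(\beta)=\Pr\{O_\beta(h_j)\le b_j\text{ for all }j\}$. Then $\beta^{-1}\log p(\beta)$ is nondecreasing in $\beta>0$. In particular, $p(\lambda)\ge p(1)^\lambda$ for $\lambda\ge1$.*

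The proof computes the entropy of the conditioned process once forward and once backward in time. This device is familiar from work on Schrödinger bridges (see Chen, Georgiou and Pavon, 2016).

*Proof.* Let $\langle f\rangle$ denote integration against the standard normal law. Let $P_s$ be the transition semigroup of $O_1$. It is self-adjoint, and its generator $Lf=f''-xf'$ satisfies $\langle fLg\rangle=-\langle f'g'\rangle$. Put $d_j=\beta(h_{j+1}-h_j)$ and $I_j(x)=\mathbb I\{x\le b_j\}$. Define
$$F_1=I_1,\quad F_{j+1}=I_{j+1}P_{d_j}F_j,\qquad G_J=I_J,\quad G_j=I_jP_{d_j}G_{j+1}.$$
For $j<J$ and $0<s<d_j$, write $f=P_sF_j$ and $g=P_{d_j-s}G_{j+1}$. These functions are smooth with values in $(0,1]$. Their derivatives in $x$ are bounded, locally uniformly in $s$.

By the Markov property, $p=\langle G_1\rangle=\langle fg\rangle$. Also $\partial p/\partial d_j=\langle fLg\rangle=-\langle f'g'\rangle$ for every $s\in(0,d_j)$. Therefore
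$$-\beta\frac{dp}{d\beta}=\sum_{j<J}\int_0^{d_j}\langle f'g'\rangle\,ds.\tag{17}$$

For a smooth function $\Psi$ on $[0,1]$,
$$\frac d{ds}\langle f\Psi(g)\rangle=\langle f\{L\Psi(g)-\Psi'(g)Lg\}\rangle=\langle f\Psi''(g)g'^2\rangle.$$
Integrate this with $\Psi(z)=(z+\varepsilon)\log(z+\varepsilon)$ and let $\varepsilon\downarrow0$, using bounded and monotone convergence. With $\Psi(z)=z\log z$ we obtain
$$\int_0^{d_j}\Big\langle\frac{fg'^2}g\Big\rangle ds=\langle(P_{d_j}F_j)\Psi(G_{j+1})\rangle-\langle F_j\Psi(P_{d_j}G_{j+1})\rangle=\langle F_{j+1}\Psi(G_{j+1})\rangle-\langle F_j\Psi(G_j)\rangle.$$
The last equality holds because $\Psi(0)=0$ and the $I_j$ are indicators.

The sum over $j$ telescopes, and $\Psi(G_J)=0$. By Jensen's inequality,
$$\sum_{j<J}\int_0^{d_j}\Big\langle\frac{fg'^2}g\Big\rangle ds=-\langle\Psi(G_1)\rangle\le-p\log p.$$
Reversing time exchanges $f$ and $g$, so the same bound holds for $gf'^2/f$. Since $2f'g'\le fg'^2/g+gf'^2/f$, equation (17) gives $-\beta\,dp/d\beta\le-p\log p$. This says that the derivative of $\beta^{-1}\log p(\beta)$ is nonnegative. ∎

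### A.3. Proof of Theorem 3

Let $S_n^*=\sum_i\eta_{n,i}\epsilon_i^*$. Given the data, $\operatorname{Cov}(S_m^*,S_n^*)=Q_{m,n}$. By (4), $n^{-2}\sum_i\eta_{n,i}^4\to_p0$. Lemma 1 and Lyapunov's theorem show that the conditional finite dimensional laws of $S^*_{\lfloor Nt\rfloor}/(\lfloor Nt\rfloor V)^{1/2}$ converge in probability to those of $U$.

Step 1 of Section A.1 applies with $e_i\epsilon_i^*$ and $\xi_i\epsilon_i^*$ in place of $e_i$ and $\xi_i$. So (8) and (9) hold for $S^*$ under the joint law of the data and the multipliers. By the Markov inequality, asymptotic equicontinuity on $[1,\infty]$ also holds conditionally, in probability.

By (11) and the sub-Gaussian tail bound, for almost every data sequence there is $c>0$ such that, for large $n$,
$${\Pr}^*\Big\{\Big|\sum_{i\le n}(\hat\eta_{n,i}-\eta_{n,i})\epsilon_i^*\Big|>n^{(1-\delta')/2}\Big\}\le2\exp(-cn^{\delta'}).$$
The right side is summable, and $\hat V_n\to V$ almost surely. Consequently,
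$$\text{the conditional law of }T^*_{\lfloor N\cdot\rfloor}/\ell\text{ converges weakly, in probability, to that of }U/\ell.\tag{18}$$

*Part (i).* Let $H_j$ be the distribution function of $(|U(t_1)|,\ldots,|U(t_j)|)$. By nondegeneracy, it is continuous and strictly increasing in each positive argument. Hence the equations $H_j(c_1,\ldots,c_j)=1-\alpha_j$ determine unique positive constants $c_j$. By (18) and Pólya's theorem, the bootstrap distribution functions converge to $H_j$ uniformly in probability. Induction gives $\hat c_j\to_pc_j$. By Theorem 1, the coverage tends to $H_J(c_1,\ldots,c_J)=1-\alpha$.

*Part (ii).* The variable $\sup_{\mathcal T}|U|/b$ is almost surely positive, so by (16) its distribution function $H$ is continuous. Apply (18) with $m$ in place of $N$. The restriction $t\le N/m$ is either vacuous or negligible by (9). Thus the bootstrap distribution function converges to $H$ uniformly in probability.

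For each small $\varepsilon>0$, it follows that $\hat q$ lies between the $(1-\alpha-\varepsilon)$ and $(1-\alpha+\varepsilon)$ quantiles of $H$ with probability tending to one. By Theorem 1, $\sup_{\mathcal T}|T_{\lfloor Nt\rfloor}|/b(t)$ has limit law $H$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.4. The treated population and proof of Corollary 1

For $\tau^t$, use the weights $a_{n,i}$ of Section 2 and the variable $\xi$ in (2). The $\xi_i$ remain bounded, centered, i.i.d. functions of $(W_i,X_i)$, and (6) still holds. In (10), the left side becomes $n_1(\tilde\tau_n^t-\tau^t)-S_n$, and the outer sum runs over treated units. In Lemma 1, equation (13) gives the limit
$$E\big[W\sigma^2+(1-W)\{\omega^2+\omega u/M+\omega^2\nu\psi(u)\}\sigma^2\big]+E[\xi^2],$$
which is $V_0+V_1u+V_2\psi(u)$ with the constants in (2). The remaining steps are unchanged.

We now prove Corollary 1. For $\tau$, equation (1) and $\nu\le1/(2M)$ give
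$$V_1+V_2\le\frac{E[(2\omega+\omega^2)\sigma^2]}{2M}\le\frac{V_0}{2M}.$$
Hence $\lambda=1+2(V_1+V_2)/V\le(2M+3)/(2M+1)$. For $\tau^t$, we always have $\lambda\le3$. Theorem 2 (i) gives the upper bounds.

For sharpness, let $X$ be uniform on a cube and let the propensity score be a constant $p$. Let $Y(w)$ be normal with mean zero and variance $\sigma_w^2$, independent of $(W,X)$. The group means satisfy Assumption R.

For $\tau$, take $k=1$ and $\sigma_0=\sigma_1=1$. As $p\to0$, we have $pV_0\to1$, $pV_1\to0$ and $pV_2\to1/(2M)$. Thus $\lambda\to(2M+3)/(2M+1)$.

For $\tau^t$, take any $k$, $\sigma_0^2=1$ and $\sigma_1^2=p$. Then $V_1=p/M$, while $V_0$ and $V_2$ are $O(p^2)$. Thus $\lambda-V_2/V\to3$ as $p\to0$.

In both cases Theorem 2 (ii) gives the matching lower bound. ∎
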